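# Minimax and efficient node comparison for the signed β-model from a few monitored nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of a directed signed network must be observed to compare two nodes under the signed β-model of Zhang and Wang (2022). Statuses are bounded, each sender has its own unknown propensity for negative edges, and only the edges incident to $K$ of the $n$ nodes are recorded. For out-status, the two nodes being compared already give the rate $n^{-1/2}$. For in-status, they reveal the order but admit no consistent estimate of the difference. A third node restores consistency through a closed-form estimate, yet the minimax rate is $n^{-1/4}$ for every fixed $K\ge3$. For general $K\ge 3$ the rate is $n^{-1/2}+e^{-\Theta(K)}n^{-1/4}$, so order $\log n$ nodes are necessary for the parametric rate. Order $\log n$ nodes also suffice for efficiency: a one-step estimate attains the asymptotic variance of an oracle that sees the whole network and knows all other parameters.

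## 1 Introduction

Many network models describe each node by a few numbers that measure its activity or popularity. Leading examples are the β-model (Chatterjee et al., 2011) and its directed version (Yan et al., 2016). Zhang and Wang (2022) extended them to networks with positive and negative edges. In their signed β-model, node $i$ has an out-status $\alpha_i$, an in-status $\beta_i$ and a parameter $\kappa_i$ that governs its negative edges. They compare nodes by fitting all statuses to the complete network, with the $\kappa_i$ either known or restricted to two values.

In this paper, we ask how many nodes it takes to compare two. Signs are costly to record, since each citation or comment has to be classified, and often only a few nodes are of interest. In the unsigned model the answer is two: the ratio of Rasch (1960) estimates $\beta_1-\beta_2$ from two columns of the adjacency matrix, whoever the senders are.

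The signed model behaves differently. When all edges incident to $K$ monitored nodes are observed and the $\kappa_i$ are unknown, we obtain the following minimax rates.

| Monitored nodes | $\beta_1-\beta_2$ | $\alpha_1-\alpha_2$ |
|---|---|---|
| $K=2$ | no consistent estimate | $n^{-1/2}$ |
| fixed $K\ge3$ | $n^{-1/4}$ | $n^{-1/2}$ |
| $K\ge C\log n$ | $n^{-1/2}$, with oracle variance | $n^{-1/2}$ |

The slow rate comes from the definition of a signed edge as the difference of two unsigned ones. The variable $1-y_{ij}$ is a sum of two independent Bernoulli variables, so its law is symmetric in their success probabilities. Its response to a change of status is not symmetric. Boundedly many nearly tied nodes therefore cannot, to first order, separate a larger status difference from a more responsive population of senders.

**Contribution.** The paper makes three contributions. First, it finds exact identities for three nodes that eliminate both parameters of every sender and remain informative under ties. Second, it determines the minimax risk for every $K\le n/2$, up to constant factors and the constant in the exponent. Third, it gives an efficient in-status comparison from $O(n\log n)$ entries. For bounded statuses, this attains the variance in Theorem 3 of Zhang and Wang (2022), which uses all $n(n-1)$ entries, without knowledge of the $\kappa_i$ or a two-value restriction.

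**Related works.** The senders are incidental parameters in the sense of Neyman and Scott (1948). In exponential-family network models, node effects can be removed by conditioning or by ratios of subgraph counts (Graham, 2017; Feng et al., 2026). The signed β-model is in general not such a family. Chan and Li (2023) use a similar sampling design to fit low-rank models.

Our identities are instances of functional differencing (Bonhomme, 2012; Bonhomme and Dano, 2023). The closest precedent for a change between two and three observations is in binary panels: Chamberlain (2010) proves an impossibility result for two periods, and Davezies et al. (2023) show that it does not extend to three. Chernozhukov et al. (2013) study how identified sets shrink with panel length, and Dhaene and Weidner (2023) construct approximate moment conditions. In our problem the parameter is point identified for every $K\ge3$, and the difficulty is uniformity near ties. A gap between pointwise and uniform rates also occurs in finite mixtures (Heinrich and Kahn, 2018). Our lower bound uses moment-matching priors, as in Cai and Low (2011).

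**Organization of the paper.** Section 2 introduces the sampling design and two estimates. Section 3 gives their risks and the minimax rate. Section 4 treats efficient inference for in-status and the comparison of out-status. Section 5 concludes, and the Appendix contains the proofs.

Throughout, $c$ and $C$ are positive constants that may change from line to line. They, and the constants in $\lesssim$ and $\asymp$, depend only on $M$ and $\kappa_{\max}$ defined below. All statements are for sufficiently large $n$. For a random variable $U$, we write $\|U\|_2=(\mathbb EU^2)^{1/2}$.

## 2 Proposed method

### 2.1 Signed β-model with monitored nodes

For $i\ne j$ in $[n]$, let $y_{ij}=z^+_{ij}-z^-_{ij}$, where all $z^\pm_{ij}$ are independent Bernoulli variables with
$$
\Pr(z^+_{ij}=1)=1-q_{ij},\qquad \Pr(z^-_{ij}=1)=\kappa_iq_{ij},\qquad q_{ij}=\frac1{1+e^{\alpha_i+\beta_j}}.
$$
Fix $M>0$ and $\kappa_{\max}\in(0,1)$. The parameter space $\mathcal P$ is defined by $|\alpha_i|\le M$, $|\beta_i|\le M$ and $0\le\kappa_i\le\kappa_{\max}$ for all $i$. Thus $q_0\le q_{ij}\le1-q_0$, where $q_0=(1+e^{2M})^{-1}$.

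We observe $y_{ij}$ whenever $\min(i,j)\le K$, where $2\le K\le n/2$. The main target is $\Delta=\beta_1-\beta_2$. Let $\mathcal O=\{K+1,\dots,n\}$ and $N=n-K$. We write $\langle f\rangle=N^{-1}\sum_{i\in\mathcal O}f_i$ and usually omit the sender index $i$. Define
$$
x_i=e^{\alpha_i},\quad w_j=e^{\beta_j},\quad k_i=1+\kappa_i,\quad \nu_i=\kappa_i/k_i,\quad \lambda_i=\kappa_i/k_i^2,\quad \varepsilon=\langle\kappa\rangle .
$$
Note that $\lambda_i\le\lambda_{\max}:=\kappa_{\max}/(1+\kappa_{\max})^2<1/4$.

The statistics $s_{ij}=1-y_{ij}$ and $t_{ij}=1_{\{y_{ij}=-1\}}$ satisfy
$$
\mathbb Es_{ij}=k_iq_{ij},\qquad \mathbb Et_{ij}=\kappa_iq_{ij}^2. \tag{1}
$$
Since $q_2-q_1=(w_1-w_2)xq_1q_2$, Hoeffding's inequality shows that $\langle s_2-s_1\rangle$ has the sign of $\Delta$ with probability at least $1-e^{-cn\Delta^2}$. So two nodes suffice for ordering. Moreover,
$$
e^\Delta=1+\frac{\mathbb E\langle k(s_2-s_1)\rangle}{\mathbb E\langle s_1(k-s_2)\rangle}, \tag{2}
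$$
which is Rasch's ratio when every $\kappa_i$ is zero. Two nodes would thus also suffice for estimation if the $\kappa_i$ were known.

### 2.2 Three-node estimation

Let $\{j,l,m\}=\{1,2,3\}$ and $Q=q_1q_2q_3$. By (1),
$$
g_j:=\mathbb E\langle s_ls_m\rangle=Z+Xw_j,\qquad\text{and hence}\qquad \Delta=\log\frac{g_1-Z}{g_2-Z}, \tag{3}
$$
where $Z=\langle k^2Q\rangle$ and $X=\langle k^2Qx\rangle$. It remains to find $Z$.

For a nonconstant $\mathbf v\in\mathbb R^3$, define
$$
\omega_j(\mathbf v)=\frac{2(v_j-v_l)(v_j-v_m)}{(v_1-v_2)^2+(v_1-v_3)^2+(v_2-v_3)^2},
$$
and put $\omega_j(\mathbf v)=1/3$ for constant $\mathbf v$. These weights sum to one and lie in $[-1,1]$. They are unchanged by a common invertible affine map of the coordinates, so $\omega(\mathbf g)=\omega(\mathbf w)$. For each sender, let
$$
A=s_1s_2s_3,\qquad V_j=\tfrac12s_j(t_l+t_m),\qquad B=\sum_{j=1}^3\omega_j(\mathbf g)V_j, \tag{4}
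$$
and set $a=\mathbb E\langle A\rangle$ and $b=\mathbb E\langle B\rangle$. With $u=z-g_l$ and $v=z-g_j$, define the quadratic
$$
\begin{aligned}
H_{jl}(z)={}&\mathbb E\langle s_m(u^2t_l+v^2t_j)\rangle-2uvb\\
&-(u-v)\,\mathbb E\langle s_m(us_jt_l-vs_lt_j)\rangle+(u-v)^2\,\mathbb E\langle s_mt_jt_l\rangle .
\end{aligned} \tag{5}
$$
Lemma 1 shows that $Z\in[a-2b,a]$, and that $Z$ is the larger root of $H_{jl}$ whenever $\varepsilon>0$ and $\beta_j\ne\beta_l$.

The estimate is the sample analogue.

1. Compute $\hat g_j=\langle s_ls_m\rangle$, $\hat a=\langle A\rangle$ and $\hat b=\sum_j\omega_j(\hat{\mathbf g})\langle V_j\rangle$.
2. Choose $(j,l)$ to maximize $|\hat g_j-\hat g_l|$. Form $\hat H_{jl}$ by inserting $\hat{\mathbf g}$ and $\hat b$ in (5) and dropping the expectations.
3. Take the largest real root of $\hat H_{jl}$, or $\hat a$ if there is no such root. Project it onto $[\hat a-2|\hat b|,\hat a]$, and then cap it at $\min(\hat g_1,\hat g_2)-q_0^3$. Call the result $\hat Z$.
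4. Return $\check\Delta=\log\{(\hat g_1-\hat Z)/(\hat g_2-\hat Z)\}$.

As an example, suppose $\mathbf w=(1,2,3)$ and all senders have $x=1$ and $\kappa=1/2$. Then $32\mathbf g=(6,9,12)$, $\omega=(2,-1,2)/3$ and $b=1/32$. The quadratic $H_{13}(z)$ is proportional to $(32z-3)(64z-3)$, and its larger root gives $e^\Delta=(6-3)/(9-3)=1/2$.

### 2.3 Many-node estimation

With more nodes we can estimate each $k_i$ and use (2). Noise in these estimates averages out over senders but bias does not, so the bias must be very small. Since $k=1+\lambda k^2$ and $k<2$,
$$
k=\mathcal C(\lambda),\qquad \nu=\lambda\,\mathcal C(\lambda),\qquad\text{where}\quad \mathcal C(z)=\sum_{p\ge0}\frac1{p+1}\binom{2p}pz^p
$$
is the Catalan series, which converges for $|z|<1/4$. Lemma 1 gives $\mathbb EB=\lambda\,\mathbb EA$ for every sender and every triple of receivers.

Take $L$ disjoint triples of monitored nodes, and split $\mathcal O$ into two halves. For triple $\tau$, define $A_{i\tau}$ and $\tilde B_{i\tau}$ as in (4), with weights $\omega(\hat{\mathbf g})$ computed from the half that does not contain $i$. For a power series $F$, write $SF(z)=\{F(z)-F(0)\}/z$. Starting from $F_{i0}=\phi$, iterate
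$$
F_{i\tau}(z)=F_{i,\tau-1}(z)+\eta_\tau(\tilde B_{i\tau}-zA_{i\tau})\,SF_{i,\tau-1}(z),\qquad \eta_\tau=\eta_0\tau/L, \tag{6}
$$
for $\tau=1,\dots,L$, and return $\hat\phi_i=F_{iL}(0)$. Here $\eta_0$ is a small constant fixed in Lemma 3. The choices $\phi(z)=\mathcal C(z)$ and $\phi(z)=z\,\mathcal C(z)$ give $\hat k_i$ and $\hat\nu_i$. Only the first $L+1$ coefficients of $\phi$ are needed, so the cost is $O(L^2)$ per sender.

Each update nearly preserves the mean of $F(\lambda_i)$ while flattening $F$. The observable value $F(0)$ can therefore eventually replace $F(\lambda_i)$. This is a stochastic approximation scheme (Robbins and Monro, 1951) with an aim similar to that of a Bernoulli factory (Nacu and Peres, 2005). It allows the triples to have different distributions.

For two monitored nodes outside the triples, labeled 1 and 2, define $\tilde\Delta$ by
$$
e^{\tilde\Delta}=1+\frac{\langle\hat k(s_2-s_1)\rangle}{\max\{\langle s_1(\hat k-s_2)\rangle,\,q_0^2\}}, \tag{7}
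$$
with the right side truncated to $[e^{-2M},e^{2M}]$.

## 3 Asymptotic theory

We begin with the risks of the two estimates. Let $D=\max_{j,l\le3}|\beta_j-\beta_l|$, and read $1/0$ as $\infty$.

**Theorem 1.** *Uniformly over $\mathcal P$, for $K\ge3$,*
$$
\mathbb E|\check\Delta-\Delta|\lesssim n^{-1/2}+|\Delta|\min\Big\{\varepsilon,\frac1{\varepsilon D^2\sqrt n}\Big\}\lesssim n^{-1/4}.
$$
*Further, for $L\ge1$ and $K\ge3L+2$,*
$$
\|\tilde\Delta-\Delta\|_2\lesssim n^{-1/2}+\varepsilon|\Delta|e^{-cL}.
$$

When $\varepsilon$ is bounded away from zero, Theorem 1 gives the rate $n^{-1/2}$ at every fixed $(\beta_1,\beta_2,\beta_3)$, including tied configurations. The next theorem shows that no bounded number of nodes makes this rate uniform. Let
$$
R_{n,K}=\inf_{\hat\Delta}\sup_{\mathcal P}\mathbb E|\hat\Delta-\Delta|,
$$
where the infimum is over all functions of the observed edges.

**Theorem 2.** *We have $R_{n,2}\asymp1$. For $3\le K\le n/2$,*
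$$
n^{-1/2}+e^{-CK}n^{-1/4}\;\lesssim\;R_{n,K}\;\lesssim\;n^{-1/2}+e^{-cK}n^{-1/4}.
$$

Thus $R_{n,K}\lesssim n^{-1/2}$ requires $K\gtrsim\log n$, and it holds once $K\ge C\log n$. The proof also shows that the failure at $K=2$ occurs in the two-valued model $\kappa_i\in\{\kappa_{00},\kappa_{01}\}$ of Zhang and Wang (2022), even when $\kappa_{00}>0$ is fixed and known.

For three nodes, the dependence on the configuration in Theorem 1 is also sharp.

**Proposition 1.** *Let $K=3$ and $n^{-1/2}\le\Delta_0\le D_0\le M/2$. On the subset of $\mathcal P$ where $|\Delta|\le2\Delta_0$, $D_0\le D\le2D_0$ and $\varepsilon\ge\kappa_{\max}/2$, the minimax risk is of order*
$$
n^{-1/2}+\Delta_0\min\Big\{1,\frac1{D_0^2\sqrt n}\Big\}.
$$

The hardest case is $\Delta_0\asymp D_0\asymp n^{-1/4}$. There the order of the two nodes is clear, but their difference cannot be estimated with vanishing relative error. Proposition 1 also suggests a design rule: one reference node known to have a very different in-status restores the rate $n^{-1/2}$.

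## 4 Inference for node ranking

### 4.1 In-status comparison

We now refine (7) by a one-step update with independently estimated weights, a device from adaptive estimation (Bickel, 1982). The score of one edge with respect to its receiver's in-status is
$$
\dot\ell=h_1(s-kq)+h_2(t-\nu qs),\qquad h_1=-\frac{1-2\nu q}{1-\kappa q},\qquad h_2=\frac{2-kq}{1-\kappa q}-\frac{2(1-q)}{1-2\nu q}.
$$
Indeed, both sides equal $q(k-2\kappa q)/(1-\kappa q)$ at $y=1$ and $-2(1-q)$ at $y=-1$, and both have mean zero. Differentiating (1) gives the Fisher information $I(q,\kappa)=-q(1-q)(kh_1+\kappa qh_2)\asymp1$. Put $J_j=\sum_{i\ne j}I(q_{ij},\kappa_i)$.

For two receivers $j$ and $l$, define
$$
\mathbf m_{jl}(\beta,\beta',k,\nu)=e^{\beta-\beta'}(k-s_l)\binom{s_j}{t_j}-s_l\binom{k-s_j}{\nu s_j-t_j},\qquad
\mathbf h(\alpha,\kappa,\beta,\beta')=\frac q{kq'}\binom{h_1}{h_2},
$$
where $q=(1+e^{\alpha+\beta})^{-1}$ and $q'=(1+e^{\alpha+\beta'})^{-1}$. At the true values, (1) gives
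$$
\mathbb E[\mathbf m_{jl}\mid y_j]=\frac{kq_l}{q_j}\binom{s_j-kq_j}{t_j-\nu q_js_j},\qquad\text{so}\qquad \mathbb E\mathbf m_{jl}=\mathbf 0,\quad \mathbb E[\mathbf h^\top\mathbf m_{jl}\mid y_j]=\dot\ell_j. \tag{8}
$$

Suppose nodes $1,\dots,d$ are to be compared. Let $L=\lfloor(K-d)/8\rfloor$. From the other monitored nodes choose disjoint groups $\mathcal S_1,\dots,\mathcal S_4$ of sizes $3L,3L,L,L$, and fix a node $o\in\mathcal S_3$.

1. From $\mathcal S_1$, compute $\hat k_i$ and $\hat\nu_i$ by (6).
2. From $\mathcal S_2$, compute a second estimate $\hat k_i'$, and let $\tilde\kappa_i$ be $\hat k_i'-1$ truncated to $[0,\kappa_{\max}]$. Use $\hat k'$ in (7) to obtain estimates $\tilde\beta_j$ of $\beta_j-\beta_o$ for $j\in[d]\cup\mathcal S_3\cup\mathcal S_4$, with $\tilde\beta_o=0$.
3. Let $e^{\tilde\alpha_i}$ be the ratio $\sum_{l\in\mathcal S_3}(1+\tilde\kappa_i-s_{il})\big/\sum_{l\in\mathcal S_3}e^{\tilde\beta_l}s_{il}$, truncated to $[e^{-2M},e^{2M}]$.

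Let $\hat J_j=\sum_{i\in\mathcal O}I\big((1+e^{\tilde\alpha_i+\tilde\beta_j})^{-1},\tilde\kappa_i\big)$. For $j\in[d]$, the one-step estimate is
$$
\hat\beta_j=\tilde\beta_j+\frac N{\hat J_jL}\sum_{l\in\mathcal S_4}T_{jl}(\tilde\beta_j,\tilde\beta_l),\qquad
T_{jl}(\beta,\beta')=\big\langle\mathbf h(\tilde\alpha,\tilde\kappa,\beta,\beta')^\top\mathbf m_{jl}(\beta,\beta',\hat k,\hat\nu)\big\rangle .
$$

**Theorem 3.** *There is a constant $C_0$ with the following property. Fix $d\ge2$ and suppose $C_0\log n\le K=o(n)$. Along any parameter sequence in $\mathcal P$, we have $\hat J_j/J_j\to1$ in probability, and there is a random variable $\zeta_n$ such that*
$$
\big(J_j^{1/2}(\hat\beta_j-\beta_j-\zeta_n)\big)_{j\le d}\to N(\mathbf 0,\mathbf I_d)
$$
*in distribution.*

The shift $\zeta_n$ cancels in every comparison. If $z_{\gamma/2}$ is the upper $\gamma/2$ standard normal quantile, the interval
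$$
\hat\beta_j-\hat\beta_l\pm z_{\gamma/2}\big(\hat J_j^{-1}+\hat J_l^{-1}\big)^{1/2}
$$
covers $\beta_j-\beta_l$ with probability tending to $1-\gamma$, uniformly over $\mathcal P$. The variance $J_j^{-1}+J_l^{-1}$ is the information bound when the whole network is observed and only $\beta_j$ and $\beta_l$ are unknown. A larger $K$ can be reduced by discarding data. By Theorem 2, the order $\log n$ is needed even for the minimax rate.

### 4.2 Out-status comparison

For out-status, the unmonitored nodes act as receivers, and each contributes only one nuisance parameter. In this subsection, $\langle\cdot\rangle$ averages over receivers $j\in\mathcal O$. Regard $(f_0,f_1,f_2)=(1,s,t)$ as functions of an edge, and put
$$
\mu_{pp'}=\frac{\mathbb E\langle f_p(y_{1j})f_{p'}(y_{2j})\rangle}{\mathbb E\langle s_{1j}s_{2j}\rangle}.
$$
With the arguments of $\mathcal C$ truncated to $[0,\lambda_{\max}]$, define for $z>0$
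$$
\begin{aligned}
k_1(z)&=\mathcal C\big(\mu_{01}\mu_{21}-z(\mu_{10}\mu_{21}-\mu_{20})\big),\\
k_2(z)&=\mathcal C\big(\mu_{10}\mu_{12}-z^{-1}(\mu_{01}\mu_{12}-\mu_{02})\big),\\
\Psi(z)&=z\{\mu_{10}-1/k_2(z)\}-\mu_{01}+1/k_1(z).
\end{aligned}
$$
Their sample versions are obtained by dropping expectations and bounding the denominator of $\mu_{pp'}$ below by $q_0^2$. Let $\hat z$ minimize $|\hat\Psi|$ over $[e^{-2M}/2,2e^{2M}]$.

**Theorem 4.** *The estimate $\log\{\hat z\hat k_1(\hat z)/\hat k_2(\hat z)\}$ of $\alpha_1-\alpha_2$ has mean absolute error $O(n^{-1/2})$ uniformly over $\mathcal P$. The minimax risk for $\alpha_1-\alpha_2$ is of order $n^{-1/2}$ for every $2\le K\le n/2$.*

## 5 Conclusion

In the signed β-model with unknown sender parameters, two nodes suffice to order their in-statuses and three suffice to estimate the difference. Order $\log n$ nodes are necessary for a uniform parametric rate and sufficient for full efficiency. Out-status needs only two nodes.

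The constants in the two exponents of Theorem 2 do not match. The $n^{-1/4}$ lower bound lets the $\kappa_i$ vary freely, and we have not determined the rate for $K\ge3$ under the two-value restriction. We assume bounded statuses, whereas Zhang and Wang (2022) allow slow logarithmic growth. Finally, we have not studied finite-sample performance, including the practical choice of $\eta_0$.

## Appendix A: notations and necessary lemmas

Write $r_j=1/q_j=1+xw_j$. Let $\delta$ be the $\ell_1$ distance between the empirical distribution of $(y_{i1},y_{i2},y_{i3})$, $i\in\mathcal O$, and its expectation. Then $\delta\le2$ and $\|\delta\|_2\lesssim n^{-1/2}$.

For $\boldsymbol\beta\in\mathbb R^K$, let $P_{\boldsymbol\beta,\Pi}$ be the law of the $K$ edges from one sender whose $(\alpha,\kappa)$ is drawn from $\Pi$. We use the standard two-point bound (Tsybakov, 2009, Chapter 2): if two priors give the target the constant values $\theta$ and $\theta'$, and give the data the laws $P$ and $P'$, then every estimate has maximal mean absolute error at least
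$$
\tfrac14|\theta-\theta'|\exp\{-\mathrm{KL}(P',P)\}. \tag{9}
$$

**Lemma 1.** *For every sender,*
$$
\mathbb EV_j=k\kappa Q+\tfrac12k\kappa Q^2r_j(r_l-r_m)^2,\qquad \mathbb EB=k\kappa Q=\lambda\,\mathbb EA.
$$
*Further, $b\asymp\varepsilon$, $Z\in[a-2b,a]$ and $g_j-Z\ge q_0^3$. If $\varepsilon>0$, then $H_{jl}(z)=\gamma_1(z-Z)(z-Z+\gamma_2)$ with $\gamma_1\asymp\varepsilon(g_j-g_l)^2$ and $\gamma_2\asymp1$.*

**Lemma 2.** *We have $|\hat b-b|\lesssim\delta$. Further, the variables $\xi_{i\tau}=\tilde B_{i\tau}-\lambda_iA_{i\tau}$ satisfy, for all real numbers $c_i$,*
$$
|\mathbb E\xi_{i\tau}|\lesssim n^{-1},\qquad \mathbb E\Big(\sum_{i\in\mathcal O}c_i\xi_{i\tau}\Big)^2\lesssim\sum_ic_i^2.
$$

**Lemma 3.** *There is $\eta_0>0$ such that, for either choice of $\phi$ and all real numbers $c_i$,*
$$
\Big\|\sum_{i\in\mathcal O}c_i\{\hat\phi_i-\phi(\lambda_i)\}\Big\|_2\lesssim L^{-1/4}\Big(\sum_ic_i^2\Big)^{1/2}+\sum_i|c_i|\big(n^{-1}+\kappa_ie^{-cL}\big).
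$$

**Lemma 4.** *Let $K=2$, $\beta_1\ne\beta_2$ and $0<\kappa_{00}<\kappa_{01}<\kappa_{\max}$. Let $\Pi$ be uniform on $[-M,M]\times\{\kappa_{00},\kappa_{01}\}$. For every $\beta_1'$ sufficiently close to $\beta_1$, there are $\kappa'\in(\kappa_{00},\kappa_{\max})$ and a distribution $\Pi'$ on $[-M,M]\times\{\kappa_{00},\kappa'\}$ such that $P_{(\beta_1',\beta_2),\Pi'}=P_{(\beta_1,\beta_2),\Pi}$.*

**Lemma 5.** *There is $C_1\ge1$ with the following property. If $K\ge2$, $\|\boldsymbol\beta\|_\infty\le D_0\le M/2$ and $0<\eta\le e^{-C_1K}$, then some distributions $\Pi$ and $\Pi'$ on $[-M,M]\times[\kappa_{\max}/2,\kappa_{\max}]$ satisfy*
$$
\mathrm{KL}\big(P_{\boldsymbol\beta/(1-\eta),\Pi'},P_{\boldsymbol\beta,\Pi}\big)\le e^{2C_1K}\eta^2D_0^4.
$$

## Appendix B: main proofs

**Proof of Theorem 1.** By Lemma 2, the errors in $\hat{\mathbf g}$, $\hat a$, $\hat b$ and all coefficients of the $\hat H_{jl}$ are $O(\delta)$. By Lemma 1, $Z$ satisfies the two constraints in Step 3 up to $O(\delta)$. Imposing them therefore increases the error by at most $O(\delta)$, and the projection guarantees $|\hat Z-Z|\lesssim\varepsilon+\delta$.

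Suppose $\varepsilon D^2>0$ and $\delta\le c\varepsilon D^2$ for a small $c$. Since $X\asymp1$, the selected pair has $|g_j-g_l|\gtrsim D$. The coefficients of $\hat H_{jl}/\gamma_1$ then differ from those of $(z-Z)(z-Z+\gamma_2)$ by $O(\delta/(\varepsilon D^2))$. The latter polynomial has bounded roots separated by $\gamma_2\asymp1$, so $|\hat Z-Z|\lesssim\delta/(\varepsilon D^2)$. This bound is trivial when $\delta>c\varepsilon D^2$. Hence in all cases
$$
|\hat Z-Z|\lesssim\delta+\min\{\varepsilon,\delta/(\varepsilon D^2)\}.
$$

On the segment from $(g_1,g_2,Z)$ to $(\hat g_1,\hat g_2,\hat Z)$, both differences in (3) are at least $q_0^3$. The derivatives of the log ratio there are $O(1)$ in $g_1$ and $g_2$, and $O(|\Delta|+\delta)$ in $Z$. Thus
$$
|\check\Delta-\Delta|\lesssim\delta+|\Delta|\min\{\varepsilon,\delta/(\varepsilon D^2)\}. \tag{10}
$$
Taking expectations gives the first bound. The bound $n^{-1/4}$ follows because a minimum is at most the geometric mean and $|\Delta|\le D$.

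For $\tilde\Delta$, let $U_1$ and $U_2$ be the numerator and denominator in (2). Then $|U_1|\lesssim|\Delta|$ and $U_2\ge q_0^2$. The $\hat k_i$ are independent of columns 1 and 2, and Lemma 3 bounds their second moments. The two averages in (7) therefore differ by $O(n^{-1/2})$ in $L^2$ from their conditional means given $\hat k$, which are
$$
U_1+\langle(\hat k-k)\,\mathbb E(s_2-s_1)\rangle\qquad\text{and}\qquad U_2+\langle(\hat k-k)\,\mathbb Es_1\rangle .
$$
As $|\mathbb E(s_2-s_1)|\lesssim|\Delta|$, Lemma 3 shows that the two averages have $L^2$ errors $O(n^{-1/2}+\varepsilon|\Delta|e^{-cL})$ and $O(n^{-1/2}+\varepsilon e^{-cL})$. In the error of the ratio, the second is multiplied by $O(|U_1|)$. The logarithm is Lipschitz on the truncation interval, and the result follows. ∎

**Proof of Theorem 2.** *Upper bound.* The case $K=2$ is trivial, and Theorem 1 covers $K\in\{3,4\}$. For $K\ge5$, take $L=\lfloor(K-2)/3\rfloor$. Put $\sigma=b|g_1-g_2|\asymp\varepsilon|\Delta|$ and $\hat\sigma=|\hat b(\hat g_1-\hat g_2)|$, so that $|\hat\sigma-\sigma|\lesssim\delta$. With $c$ as in Theorem 1, set $\sigma_0=n^{-1/4}e^{cL/2}$. Use $\check\Delta$ if $\hat\sigma>\sigma_0$, and $\tilde\Delta$ otherwise.

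Both estimates are bounded, so on the event $|\hat\sigma-\sigma|>\sigma_0/2$ the error is $O(\delta/\sigma_0)$. Outside this event, $\check\Delta$ is used only if $\sigma\ge\sigma_0/2$, and then (10) bounds its error by $O(\delta+\delta/\sigma_0)$. Likewise, $\tilde\Delta$ is used only if $\sigma\le2\sigma_0$. The risk is therefore at most a constant times
$$
n^{-1/2}+n^{-1/2}/\sigma_0+\sigma_0e^{-cL}=n^{-1/2}+2n^{-1/4}e^{-cL/2}.
$$

*Lower bound.* In each pair of priors below, set $\beta_j=0$ for $j>K$ and hold $(\alpha_i,\kappa_i)$ fixed for $i\le K$. The edges from $[K]$ to $\mathcal O$ then have the same law under both priors.

For $K=2$, take $(\beta_1,\beta_2)=(M/2,0)$ and a fixed $\beta_1'\in(M/2,M)$ allowed by Lemma 4. Draw the senders in $\mathcal O$ independently from $\Pi$ or $\Pi'$, and give nodes 1 and 2 the value $\kappa_{00}$. Only the edge $y_{21}$ has different laws under the two priors, with bounded divergence. Now (9) gives $R_{n,2}\gtrsim1$.

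For general $K$, apply Lemma 5 with $\eta=e^{-C_1K}\min\{1,n^{-1/2}D_0^{-2}\}$, again drawing the senders in $\mathcal O$ independently. Their rows contribute at most 1 to the divergence. The edges inside $[K]$ contribute $O(K^2\eta^2D_0^2)=O(1)$. The targets differ by at least $\eta|\beta_1-\beta_2|$, so (9) bounds the risk below by a constant times
$$
e^{-C_1K}|\beta_1-\beta_2|\min\{1,n^{-1/2}D_0^{-2}\}. \tag{11}
$$
The choice $D_0=n^{-1/4}$ and $\boldsymbol\beta=(D_0,0,\dots,0)$ gives $e^{-C_1K}n^{-1/4}$.

Finally, changing only $\beta_1$ by $n^{-1/2}$ produces divergence $O(1)$, even for the complete network. Hence $R_{n,K}\gtrsim n^{-1/2}$. ∎

**Proof of Proposition 1.** Theorem 1 gives the upper bound. For the lower bound, use (11) with $\boldsymbol\beta=(\Delta_0,0,D_0)$. Both priors are supported on the stated subset because $\eta\le1/2$. The term $n^{-1/2}$ follows by comparing $(0,0,D_0)$ with $(n^{-1/2},0,D_0)$, with all $\kappa_i=\kappa_{\max}$. ∎

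**Proof of Theorem 3.** Shift the statuses so that $\beta_o=0$. This changes only $\zeta_n$, and all statuses remain in $[-2M,2M]$. Choose $C_0$ so that $e^{-cL}=o(n^{-1/2})$ in Lemma 3 and Theorem 1. These results give, uniformly in the indices,
$$
\|\tilde\beta_j-\beta_j\|_2\lesssim n^{-1/2},\qquad \|\hat k_i-k_i\|_2+\|\hat\nu_i-\nu_i\|_2+\|\tilde\kappa_i-\kappa_i\|_2=o(1).
$$
After division by $L$, the two sums in Step 3 differ by $o(1)$ in $L^2$ from the averages of $k_i(1-q_{il})$ and $k_iw_lq_{il}$ over $\mathcal S_3$. These averages are bounded away from zero and have ratio $x_i$. By truncation, $\max_i\|\tilde\alpha_i-\alpha_i\|_2=o(1)$.

Put $\bar I_j=\langle I(q_j,\kappa)\rangle$. Since $I$ is Lipschitz on the relevant compact set, $\hat J_j/(N\bar I_j)\to1$ in probability. Also $N\bar I_j/J_j\to1$, because $K=o(n)$.

We expand $T_{jl}(\tilde\beta_j,\tilde\beta_l)$ around $(\beta_j,\beta_l)$. The function $\mathbf h$ is smooth on the compact range of its arguments, and $\mathbf m_{jl}$ is affine in $(k,\nu)$. All second derivatives of $T_{jl}$ are thus bounded by $C\langle1+|\hat k|+|\hat\nu|\rangle=O_p(1)$. The remainder, averaged over $l$, is $O_p(n^{-1})$.

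For the linear term, replace $(\hat k,\hat\nu)$ and then $(\tilde\alpha,\tilde\kappa)$ by their true values. This changes $\nabla T_{jl}(\beta_j,\beta_l)$ by $o(1)$ in $L^2$ and leaves an average of independent bounded vectors. By (8), the derivatives of $\mathbf h$ contribute nothing to its mean. Moreover, $\partial_{\beta'}\mathbf m_{jl}=-\partial_\beta\mathbf m_{jl}$ and
$$
\mathbf h^\top\mathbb E\,\partial_\beta\mathbf m_{jl}=q_j(1-q_j)(kh_1+\kappa q_jh_2)=-I(q_j,\kappa).
$$
Hence the gradient is $(-\bar I_j,\bar I_j)+o(1)$ in $L^2$, uniformly in $l$. By the Cauchy–Schwarz inequality, the linear term is
$$
-\bar I_j\{(\tilde\beta_j-\beta_j)-(\tilde\beta_l-\beta_l)\}
$$
up to an error $o(n^{-1/2})$ in $L^1$.

For the constant term $L^{-1}\sum_lT_{jl}(\beta_j,\beta_l)$, we make three replacements.

1. Replace $(\hat k,\hat\nu)$ by $(k,\nu)$. Conditionally on the columns outside $\mathcal S_1$, Lemma 3 applies with $c_i=O(1/n)$. The $L^2$ error is $O(L^{-1/4}n^{-1/2}+n^{-1}+e^{-cL})=o(n^{-1/2})$.
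2. Replace $(\tilde\alpha,\tilde\kappa)$ by $(\alpha,\kappa)$. These estimates depend only on the columns in $\mathcal S_2\cup\mathcal S_3$. Given those columns, the error is an average over $i$ of independent centered variables, by (8). Its second moment is $o(1/n)$.
3. Replace $\mathbf h^\top\mathbf m_{jl}$ by $\dot\ell_j$. Given column $j$, the differences are bounded, centered by (8), and independent over $(i,l)$. The $L^2$ error is $O((nL)^{-1/2})$.

Combining the three terms of the expansion gives
$$
\hat\beta_j-\beta_j=\zeta_n+\bar I_j^{-1}\langle\dot\ell_j\rangle+o_p(n^{-1/2}),\qquad \zeta_n=\frac1L\sum_{l\in\mathcal S_4}(\tilde\beta_l-\beta_l).
$$
The scores are bounded and independent over $(i,j)$, and $\bar I_j^{-1}\langle\dot\ell_j\rangle$ has variance $(N\bar I_j)^{-1}$. The Lindeberg theorem completes the proof. ∎

**Proof of Theorem 4.** Here $q_1$ and $q_2$ stand for $q_{1j}$ and $q_{2j}$. For every receiver,
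$$
x_1q_1-x_2q_2=(x_1-x_2)q_1q_2.
$$
Multiply this identity in turn by $k_1k_2$, $\kappa_1k_2q_1$ and $k_1\kappa_2q_2$. Average, and divide by $x_2k_1\mathbb E\langle s_{1j}s_{2j}\rangle$. With $z_*=x_1k_2/(x_2k_1)$ and $\theta=z_*/k_2-1/k_1$, we obtain
$$
z_*\mu_{10}-\mu_{01}=\theta,\qquad z_*\mu_{20}-\lambda_1=\theta\mu_{21},\qquad z_*\lambda_2-\mu_{02}=\theta\mu_{12}.
$$
It follows that $k_1(z_*)=k_1$, $k_2(z_*)=k_2$ and $\Psi(z_*)=0$.

Both $q_1$ and $q_2$ decrease in $\beta_j$. Chebyshev's sum inequality with weights $q_1$ gives $\langle q_1\rangle\langle q_1^2q_2\rangle\ge\langle q_1^2\rangle\langle q_1q_2\rangle$, so $\mu_{10}\mu_{21}\ge\mu_{20}$. Symmetrically, $\mu_{01}\mu_{12}\ge\mu_{02}$. Thus $k_1(z)$ is nonincreasing and $k_2(z)$ is nondecreasing. Now
$$
\Psi(z)=(z-z_*)\Big(\mu_{10}-\frac1{k_2}\Big)+z\Big(\frac1{k_2}-\frac1{k_2(z)}\Big)+\Big(\frac1{k_1(z)}-\frac1{k_1}\Big),
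$$
where $\mu_{10}-1/k_2=\langle q_1(1-q_2)\rangle/(k_2\langle q_1q_2\rangle)\gtrsim1$. Each term is zero or has the sign of $z-z_*$, so $|\Psi(z)|\gtrsim|z-z_*|$.

The search interval contains $z_*$, and therefore $|\hat z-z_*|\lesssim\sup|\hat\Psi-\Psi|$. On this interval, $k_1(z)$, $k_2(z)$ and $\Psi(z)$ are Lipschitz in $(z,\mu)$, because $\lambda_{\max}<1/4$. The estimation error is thus $O(\max|\hat\mu_{pp'}-\mu_{pp'}|)$, which has mean $O(n^{-1/2})$. The lower bound follows from (9) by changing $\alpha_1$ by $n^{-1/2}$. ∎

## Appendix C: proof of lemmas

**Proof of Lemma 1.** By (1), $\mathbb EA=k^3Q$ and $\mathbb EV_j=\frac12k\kappa q_j(q_l^2+q_m^2)$, which rearranges to the stated formula. For $\mathbb EB$, it suffices to show that $\sum_j\omega_jr_j(r_l-r_m)^2=0$. This is clear for constant $\mathbf w$. Otherwise $\omega(\mathbf g)=\omega(\mathbf r)$, and the sum is proportional to
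$$
(r_1-r_2)(r_1-r_3)(r_2-r_3)\{r_1(r_2-r_3)+r_2(r_3-r_1)+r_3(r_1-r_2)\}=0.
$$
Next, $b=\langle k\kappa Q\rangle\asymp\varepsilon$, $a-Z=\langle k^2\kappa Q\rangle\in[0,2b]$, and $g_j-Z=\langle k^2(1-q_j)q_lq_m\rangle\ge q_0^3$.

For the quadratic, put $W=k\kappa Q^2r_m$. By (1),
$$
\mathbb Es_mt_l=Wr_j^2,\qquad \mathbb EB=Wr_jr_l,\qquad \mathbb Es_ms_jt_l=kWr_j,\qquad \mathbb Es_mt_jt_l=\kappa W,
$$
and the same holds with $j$ and $l$ exchanged. Let $r=1+x(z-Z)/X$. By (3), $ur_j-vr_l=(u-v)r$ and $u-v=g_j-g_l$. Therefore
$$
H_{jl}(z)=(g_j-g_l)^2\langle W(r^2-kr+\kappa)\rangle=(g_j-g_l)^2\langle W(r-1)(r-\kappa)\rangle .
$$
This is the claimed factorization, with $\gamma_1=(g_j-g_l)^2\langle Wx^2\rangle/X^2$ and $\gamma_2=X\langle Wx(1-\kappa)\rangle/\langle Wx^2\rangle$. ∎

**Proof of Lemma 2.** Let $D$ be the range of the in-statuses in the triple. The map $\omega$ is bounded, invariant under common shifts, homogeneous of degree zero, and smooth off the line of constant vectors. The distance from $\mathbf g$ to that line is of order $D$. Hence, for $D>0$ and every $\mathbf v$,
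$$
D\|\omega(\mathbf g+\mathbf v)-\omega(\mathbf g)\|\lesssim\|\mathbf v\|,\qquad
D^2\|\omega(\mathbf g+\mathbf v)-\omega(\mathbf g)-\nabla\omega(\mathbf g)\mathbf v\|\lesssim\|\mathbf v\|^2. \tag{12}
$$
For $\|\mathbf v\|\le cD$ these follow from Taylor's theorem. Otherwise they follow from boundedness and $\|\nabla\omega(\mathbf g)\|\lesssim1/D$.

By Lemma 1, $e_{ij}=\mathbb EV_{ij}-k_i\kappa_iQ_i$ is $O(D^2)$. In particular, all terms involving $e_{ij}$ vanish when $D=0$. Write $\hat\omega=\omega(\hat{\mathbf g})$. Since both sets of weights sum to one,
$$
\hat b-b=\sum_j\hat\omega_j\langle V_j-\mathbb EV_j\rangle+\sum_j(\hat\omega_j-\omega_j)\langle e_j\rangle=O(\delta).
$$

For the second claim, consider one half of $\mathcal O$ and condition on the other half, to which (3) and (12) also apply. The $\xi_{i\tau}$ are then independent and bounded, with conditional means $\bar\xi_i=\sum_j(\hat\omega_j-\omega_j)e_{ij}$. The first bound in (12) gives $\mathbb E\bar\xi_i^2\lesssim1/n$. The second, together with the unbiasedness of $\hat{\mathbf g}$, gives $|\mathbb E\bar\xi_i|\lesssim1/n$. The sum of $c_i\xi_{i\tau}$ over this half therefore has second moment at most
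$$
C\sum_ic_i^2+\sum_ic_i^2\sum_i\mathbb E\bar\xi_i^2\lesssim\sum_ic_i^2.
$$
Adding the two halves proves the claim. ∎

**Proof of Lemma 3.** Fix $\rho\in(\lambda_{\max},1/4)$. For $F(z)=\sum_pf_pz^p$, define the seminorm $|F|_\rho^2=\sum_{p\ge1}f_p^2\rho^{2p}$, with associated bilinear form $(\cdot,\cdot)_\rho$. Then $|\phi|_\rho<\infty$ and $|SF|_\rho\le|F|_\rho/\rho$. By the Cauchy–Schwarz inequality, $|SF(\lambda_i)|\lesssim|F|_\rho$.

Write $F=F_{i,\tau-1}$. Up to a constant term, (6) reads $F_{i\tau}=(1-\eta_\tau A_{i\tau})F+\eta_\tau\tilde B_{i\tau}SF$. Since $A_{i\tau}$ and $\tilde B_{i\tau}$ are bounded,
$$
|F_{i\tau}|_\rho^2\le(1-2\eta_\tau A_{i\tau}+C\eta_\tau^2)|F|_\rho^2+2\eta_\tau\tilde B_{i\tau}(F,SF)_\rho .
$$
Different triples are independent. Also $\mathbb EA_{i\tau}\ge q_0^3$, and $|\mathbb E\tilde B_{i\tau}|\le\lambda_{\max}\mathbb EA_{i\tau}+C/n$ by Lemma 2. Given the earlier triples, the right side therefore has mean at most
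$$
\big[1-2\eta_\tau\{q_0^3(1-\lambda_{\max}/\rho)-C/n\}+C\eta_\tau^2\big]|F|_\rho^2\le(1-c\eta_\tau)|F|_\rho^2,
$$
provided $\eta_0$ is small enough. Consequently, $G_{i\tau}=SF_{i\tau}(\lambda_i)$ satisfies $\|G_{i\tau}\|_2\lesssim e^{-c\tau^2/L}$.

Evaluate (6) at $z=\lambda_i$, sum over $\tau$, and use $F_{iL}(0)=F_{iL}(\lambda_i)-\lambda_iG_{iL}$. This gives
$$
\hat\phi_i-\phi(\lambda_i)=\sum_\tau\eta_\tau(\xi_{i\tau}-\mathbb E\xi_{i\tau})G_{i,\tau-1}+\sum_\tau\eta_\tau(\mathbb E\xi_{i\tau})G_{i,\tau-1}-\lambda_iG_{iL}.
$$
The last term has $L^2$ norm $O(\kappa_ie^{-cL})$. The middle term has $L^2$ norm $O(1/n)$, since $\sum_\tau(\tau/L)e^{-c(\tau-1)^2/L}\lesssim1$. After multiplication by $c_i$ and summation over $i$, the first term is a sum of martingale differences in $\tau$. Lemma 2, applied conditionally, bounds its second moment by
$$
C\sum_ic_i^2\sum_\tau(\tau/L)^2e^{-2c(\tau-1)^2/L}\lesssim L^{-1/2}\sum_ic_i^2.
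$$
The triangle inequality completes the proof. ∎

**Proof of Lemma 4.** The argument is a full-rank argument in the spirit of Chamberlain (2010). Let $\mathbf P(\alpha,\kappa)\in\mathbb R^9$ be the law of $(y_1,y_2)$ at $(\beta_1,\beta_2)$. For $\mathbf v\in\mathbb R^9$, form $\Pi'$ by multiplying $\Pi$ by $1+\mathbf v^\top\mathbf P$ and then moving the value $\kappa_{01}$ to $\kappa'$.

We show that the derivative of $P_{(\beta_1',\beta_2),\Pi'}$ in $(\kappa',\mathbf v)$, at $\beta_1'=\beta_1$, $\kappa'=\kappa_{01}$ and $\mathbf v=\mathbf 0$, is onto $\mathbb R^9$. The implicit function theorem then gives the required equality. The resulting $\Pi'$ is nonnegative because $\mathbf v$ is small, and summing the nine equations shows that it has mass one.

Let $\boldsymbol\psi$ be orthogonal to the range of the derivative, and put $f=\boldsymbol\psi^\top\mathbf P$. The direction $\mathbf v=\boldsymbol\psi$ gives $\int f^2\,d\Pi=0$. The direction $\kappa'$ gives $\int_{-M}^M\partial_\kappa f(\alpha,\kappa_{01})\,d\alpha=0$. Let $c_{pp'}$ be the coordinates of $\boldsymbol\psi$ in the product basis built from $(1,s,t)$. By (1),
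$$
\begin{aligned}
f={}&c_{00}+k(c_{10}q_1+c_{01}q_2)+\kappa(c_{20}q_1^2+c_{02}q_2^2)\\
&+q_1q_2\{k^2c_{11}+k\kappa(c_{21}q_1+c_{12}q_2)+\kappa^2c_{22}q_1q_2\}.
\end{aligned}
$$
This is quadratic in $\kappa$ and rational in $x$, so $f=(\kappa-\kappa_{00})(\kappa-\kappa_{01})G(x)$ for a rational function $G$. Setting $\kappa=0$ shows that $G/(q_1q_2)$ is a polynomial in $x$. The coefficient of $\kappa^2$ shows that it is bounded as $x\to\infty$. Hence $G$ is a constant multiple of $q_1q_2$, and the integral condition forces $G=0$. Thus $f$ vanishes identically.

Now set $\kappa=-1$. Since $w_1\ne w_2$, the polynomials $1,r_1^2,r_2^2,r_1^2r_2^2$ in $x$ are linearly independent, so $c_{00}=c_{20}=c_{02}=c_{22}=0$. The coefficient of $\kappa^2$ and the linear independence of $1,q_1,q_2$ give $c_{11}=c_{21}=c_{12}=0$, and then $c_{10}=c_{01}=0$. Therefore $\boldsymbol\psi=\mathbf 0$. ∎

**Proof of Lemma 5.** Parametrize a sender by $u=(1+e^\alpha)^{-1}$ and $v=\kappa u$. Let $\Pi$ be uniform on a fixed closed square in the $(u,v)$ plane contained in $\{|\alpha|<M,\ \kappa_{\max}/2<\kappa<\kappa_{\max}\}$. On this square, $u-v\gtrsim1$.

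Fix an outcome in $\{-1,0,1\}^K$, and let $p_{\boldsymbol\beta}(u,v)$ be its probability. At $\boldsymbol\beta=\mathbf 0$, this is a product of factors from
$$
1-u-v+uv,\qquad u+v-2uv,\qquad uv.
$$
So $p_{\mathbf 0}$ is a symmetric polynomial. Differentiation in $\beta_j$ at zero acts on the $j$th factor as $-(1-u)(u\partial_u+v\partial_v)$. Each coordinate of the gradient $\nabla p_{\mathbf 0}$ is therefore $1-u$ times a symmetric polynomial. All these polynomials have degree at most $K+1$ in each variable.

Consider the linear functional
$$
\mathcal Lf=\int\frac{1-u}{u-v}\{f(u,v)-f(v,u)\}\,d\Pi .
$$
It vanishes on symmetric polynomials, and it equals $-\int f\,d\Pi$ when $f$ is $1-u$ times a symmetric polynomial. Let $\varphi_m$ run over the products of Legendre polynomials that are orthonormal under $\Pi$ and have degree at most $K+1$ in each variable. By their three-term recurrence, they are bounded by $e^{CK}$ on $[0,1]^2$. Hence $\chi=\sum_m(\mathcal L\varphi_m)\varphi_m$ satisfies $|\chi|\le e^{CK}$. It represents $\mathcal L$ on the span of the $\varphi_m$, so
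$$
\int\chi\,d\Pi=0,\qquad \int p_{\mathbf 0}\,\chi\,d\Pi=0,\qquad \int\nabla p_{\mathbf 0}\,\chi\,d\Pi=-\int\nabla p_{\mathbf 0}\,d\Pi. \tag{13}
$$
For $C_1$ large enough, $d\Pi'=(1+\eta\chi)\,d\Pi$ is a probability measure.

Put $\boldsymbol\beta'=\boldsymbol\beta/(1-\eta)$, and write $p_{\boldsymbol\beta}=p_{\mathbf 0}+\boldsymbol\beta^\top\nabla p_{\mathbf 0}+\mathcal R_{\boldsymbol\beta}$. By (13), the constant and linear terms of the two mixtures agree exactly. Thus
$$
\int p_{\boldsymbol\beta'}\,d\Pi'-\int p_{\boldsymbol\beta}\,d\Pi=\int(\mathcal R_{\boldsymbol\beta'}-\mathcal R_{\boldsymbol\beta})\,d\Pi+\eta\int\mathcal R_{\boldsymbol\beta'}\,\chi\,d\Pi .
$$
The second partial derivatives of $p_{\boldsymbol\beta}$ in $\boldsymbol\beta$ are bounded by a constant. Hence $|\mathcal R_{\boldsymbol\beta'}|\lesssim K^2D_0^2$ and $|\mathcal R_{\boldsymbol\beta'}-\mathcal R_{\boldsymbol\beta}|\lesssim\eta K^2D_0^2$, and the difference above is at most $e^{CK}\eta D_0^2$ in absolute value.

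There are $3^K$ outcomes, each with probability at least $e^{-CK}$ under $P_{\boldsymbol\beta,\Pi}$. The $\chi^2$ divergence, and hence the Kullback–Leibler divergence, is at most $e^{CK}\eta^2D_0^4$. Enlarging $C_1$ if necessary completes the proof. ∎
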